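# Path queries on graphs with few cycles: when is definability easy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data graph carries letters on its edges and data values on its nodes. The definability problem asks whether a given binary relation on the nodes is the answer to some path query. It is PSPACE-complete for regular expressions and EXPSPACE-complete for regular expressions with memory. Praveen and Srivathsan proposed studying it on graphs with few cycles.

We solve both problems in time polynomial in the number of simple paths, for every fixed bound on the number of simple cycles. This yields a dichotomy for classes of directed graphs closed under subgraphs, subdivision and smoothing. If the class has boundedly many simple cycles and polynomially many simple paths, both problems are in P; otherwise both are NP-hard. On these classes, the same condition separates polynomial from coNP-hard containment of nondeterministic automata, and polynomial from superpolynomial determinization.

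The method also applies to expressions. A regular expression of length $n$ with $k\ge1$ unions and stars has a deterministic automaton with $n^{O(k)}$ states. Containment and equivalence of such expressions are fixed-parameter tractable in $k$. With intersection and complement, they remain polynomial for each fixed number of operators, where a word of any length counts as an atom.

## 1 Introduction

A path query selects the pairs of nodes of a graph that are joined by a path matching an expression. When nodes carry data values, one can use regular expressions with memory (REM), which store values in registers and compare them with later ones [10]. To extract a query or a schema mapping from an example, one must first know whether any query returns exactly the desired pairs. This is the definability problem.

The problem is PSPACE-complete for standard regular expressions [1]. Praveen and Srivathsan [14] proved it EXPSPACE-complete for REM. They closed by suggesting two directions: graphs of special structure, such as those with few cycles, and defining queries more usable than the huge ones their algorithm produces. We address the first, and obtain queries of polynomial size in the tractable cases.

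Having few cycles does not obviously help. Two cycles through one node already give exponentially many paths of a given length. An automaton with three cycles can be in linearly many states at once. With data values, one must also track all the ways in which the values on one path can be renamed into those on another.

**Contributions.** We prove the following.

1. Suppose a data graph has at most $c$ simple cycles, and $N$ simple paths and cycles in total. Definability by regular expressions or by REM is decidable in time $N^{f(c)}$, for a computable $f$. A defining query, if there is one, is found in the same time (Theorem 17).
2. Consider a class of directed graphs closed under subgraphs, subdivision and smoothing. If item 1 does not give polynomial time on it, both problems are NP-hard on it. The same classes are the tractable ones for containment and determinization of nondeterministic finite automata (NFA) (Theorem 22).
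3. Regular expressions of length $n$ with $k\ge1$ unions and stars have deterministic automata (DFA) with $n^{O(k)}$ states, and a linear exponent is necessary. Their containment and equivalence are decidable in time $g(k)\,n^{O(1)}$ (Theorems 24 and 27).
4. Suppose an expression is built from arbitrarily long words by $k$ operations, now including intersection and complement. Its minimal DFA is computable in time $n^{f(k)}$ (Theorem 28). Without a bound on $k$, equivalence of these expressions is nonelementary [17].

The upper bounds rest on bottlenecks. Unless a word is periodic in a very restricted way, all paths that read it pass through a bounded set of nodes at one common position. For data values we prove a second statement of this kind: outside a polynomial family of exceptions, reading a word leaves boundedly many ways to rename whatever follows it.

**Related work.** The first bottleneck is the classical use of the critical factorization theorem to bound the number of disjoint parsings of a word, due to Schützenberger, Césari, Vincent and Duval; see [11, Chapter 8]. We use the proof of Crochemore and Perrin [8]. The second uses Stallings folding [16] and the description of a renaming by first occurrences, familiar from parameterized matching [3].

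Kao, Shallit and Xu [9] give polynomial bounds on the DFA for $\{w_1,w_2\}^*$ and $w_1^*w_2^*$, and show that $\{w_1,\dots,w_k\}^*$ can need $2^{\Omega(k)}$ states. Unary automata are treated in [6]. We know of no earlier polynomial bound for general expressions with a fixed number of operators. Essentially the same parameter was used for matching in [5], while [12] restricts the form of expressions. The sufficient conditions for efficient determinization in [2, 7] depend on the edge labels, whereas ours depends only on the underlying graph. For conjunctive queries, [4] lowers the complexity of definability by restricting the query.

Two of our three reductions for the dichotomy adapt standard ones [18]. The third concerns automata whose cycles share a node. Mika and Szykuła [13] proved two other problems on such automata PSPACE-hard.

## 2 Preliminaries

### 2.1 Definability

Paths are directed, may repeat nodes, and may have length zero.

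**Definition 1 (Data graph).** A data graph $G=(V,E,\rho)$ has a finite set $V$ of nodes, edges $E\subseteq V\times\Sigma\times V$, and a data value $\rho(v)$ at each node. The *label* of an edge $(u,a,v)$ is $(\rho(u),a,\rho(v))$. The label $\lambda(\xi)$ of a path $\xi$ is the word of its edge labels. Two such words are *automorphic* if a permutation of the data values maps one to the other. Two paths are automorphic if their labels are.

A relation $S\subseteq V\times V$ is *RPQ-definable* if it is the set of end pairs of the paths matching some regular expression over $\Sigma$. It is *REM-definable* if this holds for some REM. We allow the empty union as an expression.

We need only two properties of REM, both given in [14]. No REM distinguishes automorphic paths. For each path $\xi$, some REM with $O(|\xi|+1)$ symbols matches exactly the paths automorphic to $\xi$. Together they give the following criterion.

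**Fact 2.** Call a path a *witness* if the end pair of every path automorphic to it belongs to $S$. Then $S$ is REM-definable iff each of its pairs is joined by a witness. In that case, the union of the expressions for one witness per pair defines $S$. RPQ-definability is the case in which all data values are made equal.

### 2.2 Shapes

A *labelled graph* $H$ is a finite directed multigraph with a letter on each edge. Data graphs are labelled graphs through $\lambda$. An NFA is a labelled graph with sets of initial and final nodes. The *shape* of $H$ is obtained by forgetting the labels.

We write $n\ge2$ for the number of nodes and edges, and $N$ for the number of simple paths and simple cycles, so $n\le N$. For a word $T$, let $R(T)$ be the set of end pairs of paths labelled $T$. Letters not occurring in $H$ give the empty relation, so we may assume at most $n$ letters.

A *component* is a strongly connected component containing a cycle. Its *period* is the gcd of its cycle lengths. The *cyclic part* $H^\circ$ is the union of the components.

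**Definition 3 (Chain).** A chain is a simple path in which every edge is the only edge leaving its source and the only edge entering its target. A graph *has $k$ chains* if its nodes are partitioned into $k$ chains.

Any edge outside these chains leads from the last node of a chain to the first node of a chain.

**Example 4.** The usual NFA for $(a+b)^*a(a+b)^r$ has two simple cycles and more than $2^r$ simple paths. The NFA for $\{w_1,\dots,w_k\}^*$ made of $k$ cycles through one node has at most $k+1$ chains and $O(n^2)$ simple paths, however long the words are.

A *link* of a path is a maximal nonempty subpath with no edge in $H^\circ$.

**Lemma 5.** Suppose $H$ has at most $c\ge1$ simple cycles. Then $|E(H^\circ)|-|V(H^\circ)|<c$, and $H^\circ$ has at most $4c$ chains. Every path of $H$ has at most $c+1$ links, each a simple path.

*Proof.* Let $s$ be the number of components. Each ear in an ear decomposition of a component creates a new simple cycle, so $|E(H^\circ)|-|V(H^\circ)|\le c-s$. Hence at most $2(c-s)$ edges of $H^\circ$ share their source with another, and likewise for targets.

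Delete these edges, and one edge from each component that is a single cycle. What remains is a partition into chains, and there are no more chains than deleted edges.

A path never returns to a component it has left, which bounds the number of links. A link with a repeated node would contain a cycle. ∎

**Fact 6 ([15]).** Let $R$ be a binary relation on at most $n$ nodes. The sequence $R^m$ is periodic from $m=n^2$ on. Its least period is the lcm of the periods of the components of $R$.

We also use two standard facts about words [11]. A primitive word has an *unbordered* conjugate, that is, a rotation in which no nonempty proper prefix is a suffix. A word with periods $d,d'$ and length at least $d+d'$ has period $\gcd(d,d')$ (Fine and Wilf).

In Sections 3 and 4, $c\ge1$ bounds the number of simple cycles. There, *polynomial* means at most $N^{f(c)}$ and *bounded* means at most $f(c)$, for some computable $f$.

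## 3 Queries using Standard Regular Expressions

We show that there are only polynomially many relations $R(T)$. We first single out the words that may have no bottleneck.

**Definition 7 (Periodic word).** Fix a labelled graph and a partition into chains. Let $Z$ consist of the letters and of the primitive words that label subpaths of chains. A word is *periodic* if it is a factor of $z^\omega$ for some $z\in Z$.

The set $Z$ has $O(n^2)$ words, each of length at most $n$. A non-periodic word contains two different letters.

Two words are *prefix-comparable* if one is a prefix of the other, and similarly for suffixes. A *repetition* at a cut $T=T'T''$ is a nonempty word that is suffix-comparable with $T'$ and prefix-comparable with $T''$.

**Lemma 8 (Critical cut; after [8]).** Every word $T$ containing two different letters has a cut into nonempty words such that $T$ is a factor of $z^\omega$ for every repetition $z$ at that cut.

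*Proof.* Let $\le$ and $\le'$ be the lexicographic orders given by an order of the letters and by its reverse. Let $y$ and $y'$ be the greatest suffixes of $T$ in these orders. They start with different letters. Say $y$ is shorter, and take the cut $T=xy$. Let $z$ be a repetition there.

Suppose $z$ is a suffix of $x$. Then $zy<y$, so $y$ is not a prefix of $z$, and $y=zy_1$. Now $zy<zy_1$ gives $y<y_1$, a contradiction. Hence $x$ is a suffix of $z$.

If $y$ is a prefix of $z$, we are done. Otherwise $y=zy_1$. Write $y'=x_1y$, where $x_1$ is a suffix of $x$, and hence of $z$. Then $x_1y_1$ is a suffix of $T$, so $y_1\le' y$. Also $y_1\le y$. Thus $y_1$ is a prefix of $y=zy_1$, and $y$ is a prefix of $z^\omega$. ∎

We fix one such cut for each word and call it *critical*.

**Lemma 9 (Bottleneck).** Suppose a labelled graph has $k$ chains and $T$ is not periodic. The set $X_T$ of nodes occupied at the critical cut by paths labelled $T$ has at most $k$ elements.

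*Proof.* Suppose two such paths occupy nodes $u$ and $v$ of one chain, with $u$ before $v$. Let $z$ label the chain from $u$ to $v$. The first path must continue along the chain, and the second must have arrived along it. So $z$ is a repetition at the cut, and $T$ is periodic by Lemma 8. ∎

We turn to powers of a word. Let $z$ be unbordered. A node is *aligned* with $z$ if the part of its chain before it spells a suffix of $z^n$ and the part after it spells a prefix of $z^n$. Then

$$\text{two aligned nodes of one chain are at a distance divisible by } |z|. \tag{1}$$

Indeed, the word between them is both a prefix and a suffix of $z^n$. If its length left a remainder $r>0$ modulo $|z|$, its last $r$ letters would be both a prefix and a suffix of $z$.

It will matter in Section 4 that the next bound is uniform over all words of one length.

**Lemma 10.** Suppose $H^\circ$ has $k$ chains. For every $\ell$ there is a positive $\Lambda\le n^{2k}$ such that $R(z^{m+\Lambda})=R(z^m)$ for all $m\ge n^2$ and all primitive words $z$ of length $\ell$.

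*Proof.* Let $H\times z$ have nodes $(v,i)$ with $i\in\mathbb Z_\ell$. It has an edge $(u,i)\to(v,i+1)$ whenever $H$ has an edge $u\to v$ carrying letter number $i$ of $z$. Its components correspond to those of $R(z)$, with periods multiplied by $\ell$. Conjugating $z$ only rotates the second coordinate, so to study these periods we may take $z$ unbordered.

Consider a component of $R(z)$ of period $q>k$. It has more than $k$ nodes. Each lies on a closed path labelled by a power of $z$. This path runs through the whole chain of the node, so the node is aligned. Two of the nodes share a chain, which by (1) has at least $\ell$ edges.

The first $\ell$ letters on that chain form a conjugate $z'$ of $z$. Our component corresponds to that of $(v,0)$ in $H\times z'$, where $v$ is the first node of the chain. Thus $\ell$ and the chain determine $q$.

So at most $k$ periods above $k$ occur over all $z$ of length $\ell$, and each is at most $n$. Let $\Lambda$ be their product times $k!$, and apply Fact 6. ∎

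Every periodic word has the form $xz^my$, with $z\in Z$ and $x,y$ factors of $z$. Hence periodic words give only $n^{O(k+1)}$ relations.

**Theorem 11.** A labelled graph with at most $c$ simple cycles has polynomially many relations $R(T)$.

*Proof.* Use the chains of $H^\circ$. Call a word *plain* if it is periodic or labels a simple path of $H$. Plain words are closed under factors and give polynomially many relations.

Factor $T=B_1\cdots B_mB_{m+1}$ greedily. Each *block* $B_j$, $j\le m$, is the shortest non-plain prefix of what remains, and $B_{m+1}$ is plain. Let $B_j=B_j'B_j''$ be the critical cut. Each half is a plain word followed by at most one letter. Let $X_j$ be the set of at most $4c$ nodes given by Lemma 9 for $B_j$ in $H^\circ$.

Consider a path labelled $T$. None of its links contains a whole block, so each link has edges in at most two blocks. The path therefore reads all but $2c+2$ blocks inside $H^\circ$.

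Put $r=2c+3$. If $m<2r$, then $R(T)$ is a bounded product of relations from a polynomial set. Otherwise, every path labelled $T$ is in $X_i$ at the $i$th cut for some $i\le r$, and in $X_j$ at the $j$th cut for some $j>m-r$. Hence

$$R(T)=\bigcup_{i\le r,\ m-r<j\le m} R(B_1\cdots B_{i-1}B_i')\circ M_{ij}\circ R(B_j''B_{j+1}\cdots B_{m+1}),$$

where $M_{ij}$ is the relation of the word between the two cuts, restricted to $X_i\times X_j$. Each $M_{ij}$ has at most $16c^2$ pairs. So the right side is determined by boundedly many objects, each with polynomially many possible values. ∎

## 4 Queries using Regular Expressions with Memory

Fix a data graph $G$ with at most $c$ simple cycles. As observed in [14], data values can be treated as letters by taking one copy of $G$ per permutation. We first show that polynomially many permutations suffice. This is not enough to apply Theorem 11, since their copies together have too many cycles. We then show that along most of any one path, boundedly many suffice.

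The *value list* of a path is the list of its distinct data values in order of first occurrence. If two paths are automorphic, any permutation mapping one value list to the other also maps one label to the other.

**Lemma 12.** In polynomial time one can compute a set $\Pi$ of permutations, containing the identity, such that for all automorphic paths $\xi,\xi'$ of $G$, some $\pi\in\Pi$ maps $\lambda(\xi)$ to $\lambda(\xi')$.

*Proof.* Erasing cycles from a path $\xi$ leaves a simple path $\eta$ with the same ends and the same edges outside $G^\circ$. So $\eta$ determines the first and last node of $\xi$ in each component.

Split the chains of $G^\circ$ before these first nodes and after these last nodes. This gives at most $6c$ chains, and whenever $\xi$ visits one of them, it runs through all of it. The value list is therefore determined by $\eta$ and by the visited chains in order of first visit. So there are at most $N(6c+1)!$ value lists.

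Enumerate them by a graph search on pairs (node, value list). Take one permutation for each ordered pair of lists of equal length, and add the identity. ∎

The *type* of a word $T$ is $\tau(T)=(R(\pi(T)))_{\pi\in\Pi}$. Types multiply coordinatewise. A path is a witness iff all coordinates of the type of its label are contained in $S$.

### 4.1 Folding

Start from $G^\circ$. While two edges have the same source and the same label, identify them, and identify their targets. Call the resulting deterministic labelled graph $\Phi$. Every path of $G^\circ$ has an image in $\Phi$ with the same label.

Only nodes with equal data values are identified, and every edge still lies on a closed path. Each step removes one edge and at most one node, so $|E(\Phi)|-|V(\Phi)|<c$. Call a node of $\Phi$ a *fork* if it has several outgoing edges. Every node has at least one, so there are fewer than $c$ forks, and fewer than $2c$ edges leave them. Put $K=c\,(2c)!$.

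**Lemma 13.** At most $K$ distinct, pairwise automorphic words label paths of $\Phi$ that start at forks.

*Proof.* An *arm* is an edge leaving a fork, followed by the forced edges up to the next fork. A path from a fork $x$ is a sequence of arms, the last possibly incomplete.

Order all arms, beginning with those used by the path in order of first use. The value list of the path is a prefix of a list determined by $x$ and this order. Automorphic paths have value lists of equal length. If they also have the same fork and order, their value lists are equal, and so are their labels. ∎

So among $K+1$ different automorphic paths, one starts at a node with a unique outgoing edge. That edge dictates the next letter for all of them. This suggests the following definition.

**Definition 14 (Tame word).** Given $\pi_0,\dots,\pi_K\in\Pi$, place tokens $0,\dots,K$ on nodes of $\Phi$ and repeat the following step.

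- Take the first token $i$ that is not on a fork, and let $\pi_i(b)$ be the label of its outgoing edge.
- Move every token $j$ along the edge labelled $\pi_j(b)$, and output $b$.

Stop if the step is impossible. A word $T$ is *tame* if it is a prefix of the output of such a process, or if $\pi(T)$ labels a simple path of $G$ for some $\pi\in\Pi$.

**Lemma 15.**

(a) Tame words have polynomially many types.

(b) Suppose $U$ is not tame, and let $U'$ be any word. There are at most $K$ words $\pi(U')$ such that $\pi\in\Pi$ and $\pi(UU')$ labels a path of $G^\circ$.

*Proof.* (a) There are polynomially many processes and polynomially many tame words of the second kind. The token positions determine the next step. So an output either has length at most $n^{K+1}$, or is $\alpha\beta^\omega$ with $\beta$ primitive and $|\alpha\beta|\le n^{K+1}$. The words $\pi(\beta)$ are all primitive and have the same length. By Lemma 10, $\tau(\beta^m)$ takes polynomially many values.

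(b) Suppose $\pi_0,\dots,\pi_K$ give distinct words $\pi_j(U')$. Choose paths $\theta_j$ of $\Phi$ labelled $\pi_j(UU')$. At every position within $U$, the remaining parts of these paths have distinct, pairwise automorphic labels. By Lemma 13, they are not all at forks.

Start token $j$ where $\theta_j$ starts. Since $\Phi$ is deterministic, the tokens follow the paths, and the output begins with $U$. So $U$ is tame, a contradiction. ∎

### 4.2 Counting types

**Lemma 16.** The labels of paths of $G$ have polynomially many types.

*Proof.* Let $T=\lambda(\xi)$. Factor it greedily as $B_1\cdots B_mB_{m+1}$, where each block $B_j$, $j\le m$, is the shortest non-tame prefix of what remains, and $B_{m+1}$ is tame. By Lemma 15(a), the types of these factors come from a polynomial set.

Call $\pi\in\Pi$ *live* if $\pi(T)$ labels a path. Fix one such path for each live $\pi$, taking $\xi$ for the identity. An index $j\le m$ is *dirty* for $\pi$ if this path uses an edge outside $G^\circ$ in block $j$. No link contains a whole block, so at most $2c+2$ indices are dirty for $\pi$.

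Let $J$ be the set of indices in $\{2,\dots,m\}$ that are not dirty for the identity. For $j\in J$, let $V_j$ be the set of nodes of $\xi$ in block $j$. This part of $\xi$ lies in $G^\circ$ and is not a simple path. Hence $V_j$ meets each chain in the union of an initial and a final segment.

It follows that the union of any family of sets $V_j$ is the union of at most $8c$ of them: take the longest initial and the longest final segment in each chain. Choose such a covering set of indices $C_1$ for $J$, then $C_2$ for $J\setminus C_1$, and so on for $r=4c+5$ rounds. Let $J^*$ be the set of indices left over, and let $D$ be the set of data values on $\bigcup_{j\in J^*}V_j$. The blocks of each $C_i$ together contain all values in $D$. Since $D$ is specified by two segments per chain, it has polynomially many possibilities.

Let $\pi$ be live. At most $4c+4$ indices $j$ have $j$ or $j-1$ dirty for $\pi$, so some $C_i$ contains none of them. For $j\in C_i$, Lemma 15(b) with $U=B_{j-1}$ and $U'=B_j$ leaves at most $K$ possibilities for $\pi(B_j)$. These words determine $\pi$ on $D$. Thus the live permutations have at most $L=rK^{8c}$ restrictions to $D$.

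Let $\pi_1,\dots,\pi_L\in\Pi$ represent these restrictions. Let $H$ be the disjoint union of $L$ copies of $G$, with copy $i$ relabelled by $\pi_i^{-1}$. It has at most $Lc$ simple cycles, so Theorem 11 gives it polynomially many relations.

Merge each maximal run of consecutive blocks indexed by $J^*$ into a *segment*. Now $T$ is a product of $O(c^2)$ factors, each a segment or a single $B_j$. Record $D$, the $\pi_i$, and, in order, the types of the single $B_j$ and the relations of the segments in $H$. There are polynomially many such records.

The record determines $\tau(T)$. If $\pi$ agrees with no $\pi_i$ on $D$, then $R(\pi(T))$ is empty. If it agrees with $\pi_i$, its relation on each segment is found in copy $i$ of $H$, and $R(\pi(T))$ is obtained by composition. ∎

**Theorem 17.** There is a computable $f$ such that RPQ-definability and REM-definability are decidable in time $N^{f(c)}$ on data graphs with at most $c$ simple cycles. A defining query, if one exists, can be constructed in the same time.

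*Proof.* Run a breadth-first search on the triples (first node, last node, type) of paths, extending by one edge at a time. By Lemma 16 it takes polynomial time, and it finds a path of polynomial length for each triple. Now apply Fact 2. ∎

In particular, both problems are in P on graphs that become a forest, ignoring directions, after deleting a fixed number of edges. There a simple path or cycle is determined by its ends and by the deleted edges it uses.

## 5 Classes of Shapes

We now show that the hypothesis of Theorem 17 is the right one. *Subdividing* an edge replaces it by a directed path of length two. *Smoothing* is the inverse operation.

**Definition 18.** A class of shapes is *topological* if it is closed under subgraphs, subdivision and smoothing. It is *thin* if its members have $O(1)$ simple cycles and $n^{O(1)}$ simple paths.

There are three kinds of obstruction to thinness.

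- The *diamond chain* $\Delta_t$ has two parallel edges $a_i\to b_i$ for $1\le i\le t$, and one edge $b_i\to a_{i+1}$ for $i<t$.
- A disjoint union of $t$ *loops*.
- A *flower* consists of an out-tree and an in-tree that share only their root, together with $t$ *petals*. These are paths from the out-tree to the in-tree, sharing no edge or inner node with each other or with the trees.

**Lemma 19.** Let $\mathcal G$ be topological and not thin. Then $\mathcal G$ contains all diamond chains, or all disjoint unions of loops, or a family of flowers whose $t$th member has $t$ petals, has trees of depth at most $t$, and is constructible in time polynomial in $t$.

*Proof.* First suppose the members have at most $c$ simple cycles and some $\Delta_t$ is missing. We show that $\mathcal G$ would be thin.

Delete one edge from each simple cycle of a member. In the resulting acyclic graph, call a path *rigid* if it is the only path between its ends. Cut any path greedily into shortest non-rigid pieces and a rigid remainder. Each non-rigid piece has a detour, which lies between the ends of the piece in a topological order. If there were $2t$ pieces, every second one would contribute a diamond to a subdivision of $\Delta_t$.

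So each path consists of $O(t)$ rigid paths and edges, and there are $n^{O(t)}$ paths. A simple path of the original graph consists of at most $c+1$ such paths and $c$ edges. Thus $\mathcal G$ is thin.

We may therefore assume that the number of simple cycles is unbounded. An *exit* of a simple cycle $C$ is an edge of its component that is not on $C$ but has its source on $C$.

Suppose every simple cycle has at most $\mu$ exits. A simple cycle through a given node is then determined by at most $\mu$ choices among at most $\mu+1$ edges. Another cycle that meets $C$ contains an exit of $C$. So each cycle meets at most $\mu(\mu+1)^\mu$ others, and we find arbitrarily many disjoint cycles.

Otherwise, take $C$ with many exits. At each node of its component outside $C$, fix the first edge of a shortest path to $C$. Following these edges extends each exit to a path that *lands* on $C$. If many land at one node $x$, we have a flower with root $x$, whose out-tree is the path along $C$ from $x$.

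If not, many land at distinct nodes, and these paths share no inner node. Number the nodes of $C$ in order by $1,\dots,L$. A path that starts at $i$ and lands at $j$ is *backward* if $j\le i$, and *forward* otherwise. Keep many of one kind. Among the closed intervals they span, either many are pairwise disjoint, or many contain a common point $y$.

- Disjoint backward intervals give disjoint cycles.
- Disjoint forward intervals give a subdivided diamond chain.
- Backward intervals containing $y$ give a flower with in-tree $1,\dots,y$ and out-tree $y,\dots,L$.
- For forward intervals containing $y$, discard the path landing at $y$, if any. The rest give a flower with out-tree $1,\dots,y$ and in-tree $y+1,\dots,L,1$.

One of the three obstructions thus occurs in arbitrarily large sizes. It remains to normalize flowers.

In a tree with many petals attached, either many branches leading to petals split off at one node, or many split off at distinct nodes of one path to the root. Keep one petal per branch, absorb the branch into it, delete the rest, and smooth. The tree becomes a path. Either this path has length at most one and all petals at its far end, or it has one petal at each non-root node.

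Do this for both trees. If both are of the second kind, the Erdős–Szekeres theorem lets us keep many petals whose two orders are equal or opposite. This leaves finitely many explicit families, and one of them lies in $\mathcal G$. ∎

Call a class *hard* if, for inputs with shapes in the class, RPQ-definability is NP-hard, NFA containment is coNP-hard, and the size of the minimal DFA of an NFA is not polynomially bounded.

**Lemma 20.** A topological class containing all diamond chains, or all disjoint unions of loops, is hard.

*Proof.* *Diamond chains.* Given a CNF formula, take a diamond chain with one extra edge at each end. Label it so that its paths from the first node $u$ to the last node $v$ spell
$$\vdash(0+1)\,\#\,(0+1)\,\#\cdots\#\,(0+1)\dashv,$$
with one bit per variable. For each clause, add a disjoint copy without the edges that satisfy the clause. The whole shape is a subgraph of a diamond chain.

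A word from $u$ to $v$ labels a path in a clause copy iff its assignment falsifies that clause. So $\{(u,v)\}$ is definable iff the formula is satisfiable. Equivalently, the language of the first copy is not contained in that of the others. For $\bigwedge_{i\le r}(x_i\lor x_{r+i})$, the latter language needs $2^r$ deterministic states.

*Loops.* We reduce from 3-colourability of a graph with at least one edge. Give its vertices $x$ distinct primes $q_x\ge3$ of polynomial size. An integer $m$ gives $x$ the colour $(m\bmod q_x)\bmod 3$.

For each edge $xy$, take an $a$-labelled cycle on $\mathbb Z_{q_xq_y}$. Call a residue $r$ *allowed* if it gives $x$ and $y$ different colours. Let $S$ consist of all pairs $(i,i+r)$ with $r$ allowed on their cycle. Then $R(a^m)\subseteq S$ iff $m$ gives a proper colouring.

If a proper colouring exists, every allowed residue extends to one, by permuting colours and applying the Chinese remainder theorem. So $S$ is definable iff the graph is 3-colourable. With the nodes $0$ initial and the other-than-allowed residues final, the language contains $a^*$ iff the graph is not 3-colourable. Finally, cycles of the first $r$ prime lengths, with $0$ initial and final, need as many deterministic states as the product of those primes. ∎

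Flowers need another idea, because a witness can use any petal whenever it returns to the root. We arrange that any unintended choice lets a second path join it.

**Lemma 21.** A topological class containing a family of flowers as in Lemma 19 is hard. In fact, definability and containment are PSPACE-hard on it.

*Proof.* We reduce from universality of an NFA $\mathcal A$ over $\{0,1\}$, with states $2,\dots,s-1$ and initial set $I$. Add states $0,1,s$, each with loops on both letters and no other transitions. Of these, only $1$ is final. Add a target $\top$, reached on both letters from exactly the final states.

Put $M=6s$. The *code* of a state $q$ and a letter $\gamma$ is $(3s\gamma-q)\bmod M$. These codes are distinct. For $q'\in\{0,\dots,s,\top\}$, let $A(q')$ contain all of $0,\dots,M-1$ except the codes of those $(q,\gamma)$ for which $q\xrightarrow{\gamma}q'$ is not a transition. Write $q\Rightarrow_g q'$ if $(g-q)\bmod M\in A(q')$. Then:

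(i) If $g\equiv3s\gamma \pmod M$, then $q\Rightarrow_gq'$ iff $q\xrightarrow{\gamma}q'$.

(ii) If $3s\nmid g$, then for $q=0$ or for $q=s$, we have $q\Rightarrow_gq'$ for every $q'$.

For (ii), note that the codes are the residues congruent to $-s,\dots,0$ modulo $3s$. So $g$ and $g-s$ are both codes only if $3s\mid g$.

*The graph.* Take a flower with root $x$ and with as many petals as there are words below, say $t$. Let $h>2t$ be a multiple of $M$ of polynomial size. Put $p(q)=q$ for $q\ne1$, and $p(1)=1+h^2+2M$. Thus $p(q)\equiv q\pmod M$.

Label the tree edges by $a$. Subdivide and label the petals, deleting a first or last edge where needed, to obtain these paths:

- from $x$ to $x$, the words $a^h$ and $a^{h+M}$;
- from $x$ to $x$, the word $a^{h+\alpha}\,b\,a^{h+p(q)}$, for each state $q$ and $\alpha\in A(q)$;
- from a new node $u_q$ to $x$, the word $\vdash a^{h+p(q)}$, for each $q\in I\cup\{0,1,s\}$;
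- from $x$ to a new node $v_\alpha$, the word $a^{h+\alpha}\dashv$, for each $\alpha\in A(\top)$.

Let $v=v_\alpha$, where $\alpha$ is the code of $(1,0)$, and let $S=\{(u_1,v)\}$. Let $\mathcal B$ be the NFA on this graph with initial nodes $u_q$, $q\ne1$, and all $v_\alpha$ final.

A word from $u_1$ to $v$ has the form
$$w=\ \vdash a^{g_1}\,b\,a^{g_2}\,b\cdots b\,a^{g_m}\dashv .$$
Any path labelled $w$ gives a sequence $q_0\Rightarrow_{g_1}q_1\Rightarrow_{g_2}\cdots\Rightarrow_{g_m}q_m=\top$. Conversely, the first two words generate every length that is divisible by $M$ and at least $h^2$. So a step $q\Rightarrow_gq'$ can be realized whenever

$$g\ge 2h+p(q)+M+h^2. \tag{2}$$

*Suppose $\mathcal A$ rejects $\gamma_1\cdots\gamma_{m-1}$.* Put $\gamma_m=0$ and choose large $g_j\equiv3s\gamma_j\pmod M$. By (i), $R(w)=S$. So $S$ is definable, and $\mathcal B$ rejects $w$.

*Suppose $\mathcal A$ is universal.* Consider a path $\theta$ from $u_1$ to $v$, with label $w$ and sequence $q_0,\dots,q_m$. Let $j$ be the first index with $3s\nmid g_j$, or $m$ if there is none. By (i), $q_0=\dots=q_{j-1}=1$. So $g_1,\dots,g_j$ are at least $2h+p(1)$, and they satisfy (2) for every $q\ne1$.

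If $3s$ divides all the $g_i$, an accepting run of $\mathcal A$ shows that $\mathcal B$ accepts $w$. Otherwise, take the state $q\in\{0,s\}$ given by (ii) for $g_j$. A path from $u_q$ can stay in state $q$ for $j-1$ steps and then move to $q_j$. If $q_j=\top$, it has read $w$. If not, it returns to $x$ at the same time as $\theta$ and follows $\theta$ from there. Again $\mathcal B$ accepts $w$.

Thus $S$ is definable iff $\mathcal A$ is not universal, iff the language from $u_1$ to $v$ is not contained in that of $\mathcal B$.

Finally, fix one large $g\equiv3s\gamma$ for each letter $\gamma$. Then $\mathcal B$ accepts the encoding of a word iff $\mathcal A$ accepts the word. So a DFA for $\mathcal B$ yields one for $\mathcal A$ on the same states, and this can require $2^{\Omega(s)}$ states. ∎

**Theorem 22 (Dichotomy).** Let $\mathcal G$ be a topological class, and restrict all inputs to shapes in $\mathcal G$.

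1. If $\mathcal G$ is thin, then RPQ-definability, REM-definability and NFA containment are in P, and the subset construction takes polynomial time.
2. Otherwise, both definability problems are NP-hard, NFA containment is coNP-hard, and minimal DFA are not of polynomial size.

*Proof.* Part 1 follows from Theorems 11 and 17. Part 2 follows from Lemmas 19–21. For REM, give all nodes the same data value. ∎

Theorem 17 has two further limits. Its exponent must grow with $c$, unless FPT = W[1]. It also fails, unless P = NP, for regular expressions with equality (REE), the weaker language studied in [14]. These extend regular expressions by $e_=$ and $e_{\ne}$, which compare the data values at the two ends of a match of $e$.

**Proposition 23.**

(a) RPQ-definability is W[1]-hard in the number of simple cycles, even when $N=O(n^2)$.

(b) Definability by REE is NP-hard on disjoint unions of simple paths.

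*Proof.* (a) Consider $k$-Clique on the vertices $0,\dots,h-1$. Choose distinct primes $q_1,\dots,q_k\ge h$ of polynomial size. For $i<j$, take an $a$-labelled cycle on $\mathbb Z_{q_iq_j}$, entered at $0$ by an edge $\vdash$. Give it an outgoing edge $\dashv$ to a new node at each $r$ for which $(r\bmod q_i,\,r\bmod q_j)$ is not an edge. Add a separate part spelling $\vdash a^*\dashv$ from $u$ to $v$. Then $\{(u,v)\}$ is definable iff there is a $k$-clique.

(b) Given a CNF formula, take an $a$-labelled path from $u$ to $v$ with values $d_1e_1d_1e_1\,d_2e_2d_2e_2\cdots$, one group per variable. Add one copy per clause. In that copy, replace the second $d_i$ by a fresh value if $x_i$ is in the clause, and the second $e_i$ if $\neg x_i$ is.

Unfolding unions and iterations reduces an REE defining $\{(u,v)\}$ to one word with a noncrossing family of tests true on the first path. Conversely, every such family is given by an REE. A test excludes a clause copy iff it compares the two positions belonging to one of its literals. The tests for $x_i$ and $\neg x_i$ cross, and no other two of these tests do. So $\{(u,v)\}$ is definable iff the formula is satisfiable. ∎

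## 6 Expressions with Few Operators

A regular expression with $k\ge1$ unions and stars contains $O(k)$ maximal strings of concatenated letters. Its position automaton has an initial state and one state per letter occurrence, and each of these strings forms a chain. So the automaton has polynomial size, $O(k)$ chains and $O(k)$ final states.

In this section, periodic words are defined from the chains of the whole graph $H$. Each such chain lies inside $H^\circ$ or is disjoint from it, so Lemma 10 still applies.

**Theorem 24.** The subset construction on an NFA of size $n$ with $k$ chains produces $n^{O(k)}$ states. Hence a regular expression of length $n$ with $k\ge1$ unions and stars has a DFA with $n^{O(k)}$ states. The exponent is optimal up to a constant factor.

*Proof.* Periodic words give $n^{O(k)}$ relations. By greedy factorization, any other word ends in $BP$, where $P$ is periodic and $B$ is a non-periodic word made of a periodic word and one letter. Let $B'B''$ be the critical cut of $B$. The set reached is the image under $R(B''P)$ of a subset of $X_B$. There are $n^{O(k)}$ choices for this relation and for a set of at most $k$ nodes.

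For the lower bound, take $(a^{q_1})^*+\dots+(a^{q_k})^*$ with distinct primes between $m$ and $2m$, for large $m$. Its minimal DFA has $q_1\cdots q_k\ge m^k$ states. ∎

### 6.1 Containment is fixed-parameter tractable

We can avoid building the DFA by moving from one bottleneck to the next. A *marker* is a non-periodic word all of whose proper factors are periodic.

**Lemma 25.**

(a) Let $z\in Z$, and let $U$ be a factor of $z^\omega$ of length at least $2n$. If $aU$ or $Ua$ is periodic for a letter $a$, that word is a factor of $z^\omega$.

(b) Markers have length at most $2n+1$ and can be listed in time $n^{O(1)}$. Every word has the form $P_0W_1P_1\cdots W_mP_m$, with markers $W_j$ and periodic words $P_j$.

*Proof.* (a) Suppose the extended word is a factor of $z'^\omega$ with $z'\in Z$. By Fine and Wilf, $U$ has period $\gcd(|z|,|z'|)$. Primitivity forces $|z|=|z'|$, so the extension continues the period of $z$.

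(b) Suppose $aUb$ is a marker with $|U|\ge2n$. By (a), $aU$ and $Ub$ are factors of the same $z^\omega$, and then so is $aUb$, a contradiction. So every marker is a periodic word of length at most $2n$ followed by a letter. For the factorization, repeatedly take the occurrence of a marker that ends first. ∎

Below, $g$ denotes a computable function that may change from line to line.

**Lemma 26.** Suppose $H$ has $k$ chains. Let $X,Y$ be sets of at most $k$ nodes, let $z\in Z$, and let $x,y$ be words of length $O(n)$. The relations $R(xz^my)\cap(X\times Y)$, $m\ge0$, can be listed in time $g(k)\,n^{O(1)}$.

*Proof.* We treat $m$ up to a threshold $O(n^2)$ directly. For larger $m$, we compute $g(k)$ congruences, with moduli at most $n$, whose truth values determine the relation.

This suffices. By inclusion–exclusion, the density of the integers with prescribed truth values is a signed sum of $g(k)$ terms. Each term is $0$ or the reciprocal of an lcm, by the Chinese remainder theorem. The truth values occur for large $m$ iff this density is positive.

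Moving letters into $x$ and $y$, replace $z$ by an unbordered conjugate. Let $\ell=|z|$.

*Removing the contexts.* If $xz^{2n}$ is a factor of $z^\omega$, cut before $x$, where the paths we count are in $X$. Otherwise, take the shortest suffix of $xz^{2n}$ that is not such a factor. It is not periodic by Lemma 25(a), and we use its critical cut. In both cases, the paths pass through a known set of at most $k$ nodes at the cut, and the rest of $xz^{2n}$ is a suffix of a power of $z$.

Treat $z^{2n}y$ symmetrically. After shifting $m$ by $O(n)$, it remains to describe when $(u,v)\in R(z_1z^mz_2)$, for $k^2$ pairs $(u,v)$. Here $z_1$ is a proper suffix of $z$ and $z_2$ is a proper prefix.

*A graph with few simple paths.* Split the chains so that $u$ is a first node and $v$ is a last node. There are now $k'\le k+2$ chains, and a path from $u$ to $v$ runs through whole chains. If its label is $z_1z^mz_2$, it is at aligned nodes at the $m+1$ boundaries between these factors.

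Let $Q$ be the restriction of $R(z)$ to aligned nodes. Call an aligned node *early* if its distance from the first node of its chain is less than $\ell$. Call it *late* if its distance to the last node is less than $\ell$. By (1), each chain has at most one of each.

The first boundary node of our path is early, and the last is late. In $Q$, a node that is not late has at most one successor, and all successors of a late node are early. So $Q$ has at most $k'^{\,k'+2}$ simple paths from early to late nodes.

*The congruences.* Let $m\ge n^2$. We claim that $Q$ has a path of length $m$ from $s$ to $s'$ iff some simple path $\eta$ from $s$ to $s'$ meets a component and satisfies
$$m\equiv|\eta|\pmod{d_\eta},$$
where $d_\eta$ is the gcd of the periods of the components it meets.

Erasing cycles proves necessity. Inserting closed paths proves sufficiency for all large $m$ in the residue class, and Fact 6 extends this to all $m\ge n^2$. Take these congruences for early $s$ and late $s'$ with $(u,s)\in R(z_1)$ and $(s',v)\in R(z_2)$. ∎

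**Theorem 27.** Containment and equivalence of regular expressions of total length $n$, with $k$ unions and stars in total, are decidable in time $g(k)\,n^{O(1)}$ for a computable $g$.

*Proof.* Let $H$ be the disjoint union of the two position automata, with initial set $I$ and final set $F$. It suffices to list all relations $R(T)\cap(I\times F)$.

Consider any product $T=P_0W_1P_1\cdots W_mP_m$ as in Lemma 25(b), with critical cuts $W_j=W_j'W_j''$. Every path labelled $T$ is in $X_{W_j}$ at the $j$th cut. So the required relation is the composition of the relations
$$R(W_j''P_jW_{j+1}')\cap(X_{W_j}\times X_{W_{j+1}}),\qquad 0\le j\le m.$$
At the two ends we use $I$ and $F$, and omit the missing half-markers.

Periodic words fall into $n^{O(1)}$ families of the form $xz^iy$. So Lemma 26 lists all possible factors for each pair of markers, and for the ends. A graph search on pairs (marker $W$, subset of $I\times X_W$) now finds all compositions. There are $2^{O(k^2)}n^{O(1)}$ such pairs. ∎

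### 6.2 Intersection and complement

Complementation destroys chains, but the bottlenecks survive at the level of languages.

**Theorem 28.** There is a computable $f$ with the following property. Let an expression be built from words by $k$ operations among union, intersection, complement, concatenation and star. Its minimal DFA can be computed in time $n^{f(k)}$, where $n$ is the size of the expression and its alphabet. In particular, containment and equivalence are in P for each fixed $k$.

*Proof.* Here *bounded* and *polynomial* refer to fixed $k$. Rewrite $L^*$ as $\varepsilon+L^+$. Call the words at the leaves *atoms*. Define periodic words and markers from the disjoint paths spelling the atoms.

*Rows.* A *window* consists of a suffix-closed set of words $X$ and a prefix-closed set $Y$ such that $X\cap Y$ contains no nonempty factor of an atom. We use two kinds.

- For a marker with critical cut $W'W''$, take the words suffix-comparable with $W'$ and the words prefix-comparable with $W''$. This is a window by Lemma 8.
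- For an unbordered $z$, take the proper suffixes of $z$ and the prefixes of $z^\omega$.

The *row* of $x\in X$ in a language $L$ is $\{y\in Y: xy\in L\}$. We claim that every subexpression has boundedly many rows, independently of the window.

An atom has at most one factorization in $XY$, and so at most two rows. Boolean operations preserve boundedness. The row of $x$ in $L_1L_2$ is determined by its row in $L_1$ and by the set of rows in $L_2$ of the words $x_2$ with $x\in L_1x_2$. The row of $x$ in $L^+$ is determined by the set of rows in $L$ of the words $x_2$ with $x\in L^*x_2$. This proves the claim.

*The induction.* We build minimal DFA bottom-up. We show that each has polynomial size, and that for every unbordered $z$ the powers of $z$ act on it with polynomial eventual period. This is clear for atoms and Boolean operations.

For $L_1L_2$ and $L^+$, form the usual NFA $\mathcal N$ from the minimal DFA. Alongside each edge into a final state of $L_1$, respectively $L$, add a *restart* edge to the initial state of $L_2$, respectively $L$.

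First we bound the periods of the components of $\mathcal N\times z$. A component without restart edges is a cycle coming from one of the DFA. By induction, these components contribute a polynomial lcm.

Components with restarts arise only for $L^+$. In such a component, cut a closed path at its restarts into nonempty words of $L$. One of them contains the first letter of a copy of $z$. Write it as $xy$ in the window of $z$, with $y$ nonempty. If another component gives $x'y'$, and $x,x'$ have the same row, then $xy'$ and $x'y$ are in $L$. They join the two components in both directions, so the components coincide.

Hence there are boundedly many components with restarts. By Fact 6, the powers of $z$ have polynomial period in $\mathcal N$, and therefore also in the new minimal DFA. It also follows that periodic words give polynomially many relations in $\mathcal N$.

Now consider the subset of $\mathcal N$ reached by a word $xW''$, where $x$ ends with $W'$ and $W'W''$ is the critical cut of a marker. Use the window of this marker. The state of a minimal DFA after $x_2W''$ is determined by the row of $x_2$, since $W''\Sigma^*\subseteq Y$. The rows listed above for $x$ also determine the restarts inside $W''$. So these rows determine the subset, and each marker gives boundedly many subsets.

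By Lemma 25(b), every word is periodic or ends with a marker followed by a periodic word. The subset construction therefore takes polynomial time, and we minimize its output. ∎

## 7 Discussion

For topological classes, data values do not move the boundary of tractability between regular expressions and REM, although the two unrestricted problems are an exponential apart. Closure under subdivision is used throughout the lower bounds, and classes without it are not classified here. Theorem 22 also leaves open the exact complexity of each hard class.

The exponent in Theorem 17 grows very quickly with $c$, and we have not tried to optimize it. It would be useful to know whether $g(c)\,N^{O(c)}$ is achievable for REM. For expressions, it remains open whether the fixed-parameter algorithm of Theorem 27 extends to intersection and complement.
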